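# Global approximation of Tikhonov-regularized inverse optimal control problems with function-valued parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inverse optimal control problems with a strongly convex lower level whose parameter enters linearly and ranges over a whole Hilbert space. The upper level minimizes a Tikhonov functional that compares an observation with the quantity multiplied by the parameter. Examples are the identification of a desired state and the optimal control of the obstacle problem. A penalization of the value function constraint turns out to be convex and to retain at least the fraction $\arctan(3/4)$ of the optimal value. By rounding its solution, we obtain a feasible point within the factor $1/\arctan(3/4)+\eta\approx1.554+\eta$ of the global optimum from $O(1/\eta)$ convex problems, independently of the dimension and of all data. Achieving any smaller constant is NP-hard, already for finite-dimensional problems with box constraints. For distributed problems governed by the Dirichlet Laplacian, we reach the factor $1+\eta$. For the obstacle problem and for lower level state constraints, the required number of convex problems depends only on $\eta$ and the space dimension. For lower level control constraints on a fixed domain, it grows at most quasi-polynomially as the regularization parameters vanish.

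**Keywords** Approximation ratio · Bilevel optimal control · Global optimization · Inverse optimal control · Value function

**Mathematics Subject Classification** 49M20 · 49N45 · 68Q17 · 90C26 · 90C48

## 1 Introduction

In inverse optimal control, one looks for parameters in the objective of an optimal control problem whose solution reproduces given observations. This is a nonconvex and nonsmooth bilevel problem, see [23] for an overview. Dempe, Harder, Mehlitz, and Wachsmuth [12] solve it globally when there are finitely many parameters. They interpolate the lower level value function and solve one convex problem on each affine piece of the interpolant. They close by asking whether such an approach is possible for an infinite-dimensional upper level variable.

The refined method in [15] and the penalty method in [22] also address finitely many parameters, and the latter aims at stationary points. For function-valued variables, there are necessary optimality conditions [16] and conditions under which a stationary point is globally optimal [2]. Approximate lower bounds for bilinear control problems are computed in [27]. The complete search in [18] works in Hilbert spaces, but its effort grows exponentially with the number of basis functions that have to be resolved. In an inverse problem, this number increases as the regularization vanishes. We are not aware of an earlier result that determines how closely the global optimum can be approached with an effort independent of the dimension and the data.

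We answer this question for the Tikhonov-regularized problems of Sect. 2. There, the parameter is unconstrained, and the observed quantity is the one it multiplies in the lower level objective. Throughout, we set
$$\vartheta:=\arctan\tfrac34,\qquad 1/\vartheta\approx1.554 .$$

- A feasible point whose objective value is at most $1/\vartheta+\eta$ times the global infimum is obtained from $O(1/\eta)$ convex problems, where the implied constant is absolute (Theorem 5.1).
- Unless P = NP, no polynomial-time algorithm achieves a ratio below $1/\vartheta$. This holds for finite-dimensional problems with box constraints and a general control-to-observation matrix (Theorem 5.2).
- For the Laplacian with an obstacle or with state constraints, the ratio $1+\eta$ is obtained from a number of convex problems that depends only on $\eta$ and the space dimension (Theorem 6.1). For Poisson's equation with control constraints, which is the model of [12], a number that is quasi-polynomial in the inverse regularization parameters suffices (Theorem 6.2).

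Several ingredients are known. Minty's parametrization [25] gives the ratio 2 at once, and a linear counterpart of this fact underlies the preconditioner in [26]. The value function gap is a Fenchel–Young gap, which serves as a loss function in [9] and is estimated in [11]. The hardness proof uses the inapproximability of norm maximization over polytopes, cf. [10,13]. Section 6 relies on the shifting technique [6,17], on shifted dissections [3], and on exponentially weighted estimates [1]. The main new step is the rounding argument of Lemma 4.1, together with the matching construction in Sect. 5.2.

Section 2 states the problem, and Sect. 3 collects preliminaries. The convex relaxation is studied in Sect. 4. Section 5 contains the algorithm and the hardness result. Elliptic problems are treated in Sect. 6, and Sect. 7 concludes.

## 2 Problem statement

We consider the state-reduced lower level problem
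$$f(x,u):=j(u)-\langle x,Ru\rangle\to\min_u \tag{OC($x$)}$$
with solution $\psi(x)$ and optimal value $\varphi(x)$. The parameter $x$ is to be identified in the upper level problem
$$F(x,u):=\|Ru-y_o\|^2+\alpha\|x-x_0\|^2\to\min_{x,u},\qquad u=\psi(x). \tag{IOC}$$

**Assumption 2.1** The spaces $\mathcal X$ and $\mathcal U$ are real Hilbert spaces, and $R\colon\mathcal U\to\mathcal X$ is linear and continuous. The functional $j\colon\mathcal U\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous, and strongly convex. Moreover, $y_o,x_0\in\mathcal X$ and $\alpha>0$ are fixed.

The infimal value of (IOC), which need not be attained, is denoted by $v$. A feasible point is called *$\varrho$-optimal* if its objective value is at most $\varrho v$.

**Example 2.1** Let $\sigma>0$, and let $U_{\rm ad}\subset\mathcal U$ be nonempty, closed, and convex. The desired state $x$ in
$$\tfrac12\|Ru-x\|^2+\tfrac\sigma2\|u\|^2\to\min_u,\qquad u\in U_{\rm ad},$$
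is to be recovered from an observation $y_o$ of the optimal state. This is the setting of [12], except that $x$ is not confined to finitely many form functions. Subtracting $\frac12\|x\|^2$ gives (OC($x$)) with $j(u)=\frac12\|Ru\|^2+\frac\sigma2\|u\|^2$ on $U_{\rm ad}$ and $j=\infty$ elsewhere.

In the *Poisson case*, $\Omega\subset\mathbb R^d$ is open and bounded, $\mathcal X=\mathcal U=L^2(\Omega)$, and $R$ is the inverse of $-\Delta$ with homogeneous Dirichlet conditions. We speak of *control constraints* if $U_{\rm ad}=\{u\mid u_a\le u\le u_b\}$ and of *state constraints* if $U_{\rm ad}=\{u\mid y_a\le Ru\le y_b\}$. The bounds are measurable and may be infinite.

**Example 2.2** For $\Omega$ as above, let $R$ be the embedding of $\mathcal U=H_0^1(\Omega)$ into $\mathcal X=L^2(\Omega)$, and set
$$j(u):=\tfrac12\|\nabla u\|^2+\int_\Omega\phi(\omega,u(\omega))\,\mathrm d\omega .$$
Here, $\phi\colon\Omega\times\mathbb R\to[0,\infty]$ is a normal convex integrand such that $j$ is proper. Then (IOC) covers the optimal control of the obstacle problem [24] and of monotone semilinear equations, with $x$ as the distributed control.

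**Remark 2.1** Some restriction of the general model in [12] is needed for a constant ratio. That model contains the minimization of $\|\max\{Qx,0\}-u_o\|^2$ for a matrix $Q$, which is NP-hard to approximate within any constant factor [21].

## 3 Notation and preliminaries

### 3.1 Notation

The Fenchel conjugate of a function $G$ is $G^*$, and $I$ is the identity. For $w\in L^2(\Omega)$ and $B\subset\mathbb R^d$, we write $\|w\|_B:=\|w\|_{L^2(B\cap\Omega)}$. The letter $C$ denotes constants which are absolute in Sects. 4 and 5 and depend only on $d$ in Sect. 6. Standard facts of convex analysis are taken from [7]. Convex subproblems are assumed to be solved exactly.

### 3.2 Preliminary results

The function $-\varphi=j^*\circ R^*$ is convex and differentiable with gradient $R\psi$. We introduce the variables $a=\sqrt\alpha(x-x_0)$ and $b=Ru-y_o$ as well as the convex function
$$G(a):=-\sqrt\alpha\,\varphi(x_0+a/\sqrt\alpha)-\langle y_o,a\rangle .$$
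Then
$$v=\inf\{\|a\|^2+\|b\|^2\mid b\in\partial G(a)\}. \tag{1}$$
Since $j$ is coercive, the conjugate of $-\varphi$ is $y\mapsto\inf\{j(u)\mid Ru=y\}$. It follows that
$$D(a,b):=G(a)+G^*(b)-\langle a,b\rangle=\sqrt\alpha\,\inf_u\{f(x,u)-\varphi(x)\mid Ru=y_o+b\}\ge0. \tag{2}$$

For $z\in\mathcal X$, our basic subproblem is the strongly convex problem
$$\sqrt\alpha\,j(u)+\tfrac12\|Ru-y_o-\sqrt\alpha x_0-z\|^2\to\min_u. \tag{CP($z$)}$$
In Example 2.1, this is the lower level problem with another desired state and another value of $\sigma$. With its solution $u_z$, we define
$$Y(z):=Ru_z-y_o,\qquad X(z):=z-Y(z),\qquad N(z):=Y(z)-X(z),$$
and $x_z:=x_0+X(z)/\sqrt\alpha$. Finally, we set $\mu:=\|Y(0)\|$. The next lemma collects known facts from [11,25].

**Lemma 3.1**

(a) The maps $X$ and $Y$ are the proximal maps of $G$ and $G^*$. The feasible points of (IOC) are exactly the pairs $(x_z,u_z)$, and
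$$\gamma(z):=F(x_z,u_z)=\|X(z)\|^2+\|Y(z)\|^2=\tfrac12\big(\|z\|^2+\|N(z)\|^2\big).$$

(b) The maps $X$, $Y$, $N$, and $\sqrt\gamma$ are 1-Lipschitz, and $\|Y(z)-Y(z')\|^2\le\langle Y(z)-Y(z'),z-z'\rangle$.

(c) We have $\mu^2\le v\le\gamma(0)=2\mu^2$.

(d) For all $a,b\in\mathcal X$, we have $\sqrt v\le(\|a\|^2+\|b\|^2)^{1/2}+\sqrt{2D(a,b)}$. This holds for every continuous convex function $G$ if $v$ is defined by (1).

*Proof* The optimality condition of (CP($z$)) reads $R^*x_z\in\partial j(u_z)$. Hence $u_z=\psi(x_z)$ and $Y(z)=\nabla G(X(z))$. As $X(z)+Y(z)=z$, this gives (a), where the pair $(a,\nabla G(a))$ belongs to $z=a+\nabla G(a)$. Assertion (b) follows from $\langle X(z)-X(z'),Y(z)-Y(z')\rangle\ge0$. Next,
$$2\mu=\|N(0)\|\le\|z\|+\|N(z)\|\le2\sqrt{\gamma(z)}$$
gives (c). For (d), write $a+b=a'+b'$ with $b'\in\partial G(a')$. The subgradient inequalities for $G$ at $a'$ and for $G^*$ at $b'$ yield
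$$D(a,b)\ge-\langle a-a',b-b'\rangle=\|a-a'\|^2=\|b-b'\|^2,$$
and the triangle inequality finishes the proof. □

## 4 A convex optimal-value-relaxation

The constraint of (IOC) is equivalent to $f(x,u)-\varphi(x)\le0$. We replace it by adding the penalty term $2\sqrt\alpha\,(f(x,u)-\varphi(x))$ to $F$. By (2), this amounts to
$$\Phi(a,b):=\|a\|^2+\|b\|^2+2D(a,b)=\|a-b\|^2+2G(a)+2G^*(b)\to\min_{a,b}. \tag{REL}$$
The first expression shows that $\Phi$ is coercive. The second shows that it is convex and lower semicontinuous. Thus, (REL) attains its minimal value $v_0$, and $v_0\le v$.

We now associate a curve of feasible points of (IOC) with an arbitrary pair $(a,b)$. Label the vectors $b-a$ and $b+a$ as $w$ and $w'$ such that $\|w'\|\le\|w\|$. Choose $\kappa\in[0,1]$ and $H=H^*=H^{-1}$ with $w'=\kappa Hw$; the identity or a Householder reflection will do. Set
$$\beta:=\tfrac12\Big(\arctan\tfrac{1+\kappa}2-\arctan\tfrac{1-\kappa}2\Big)\in\big[0,\tfrac\pi8\big]$$
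and, for $|\theta|\le\vartheta/2$,
$$M_\theta:=\tan(\theta I+\beta H)=\tan(\theta+\beta)\,\tfrac{I+H}2+\tan(\theta-\beta)\,\tfrac{I-H}2. \tag{3}$$
Since $\tan(\vartheta/2)=1/3$, we have
$$\|M_\theta\|\le\tan\big(\tfrac\vartheta2+\tfrac\pi8\big)<\tfrac78,\qquad\|M_\theta-M_{\theta'}\|\le2|\theta-\theta'|.$$
By the contraction principle, the equation $z=M_\theta N(z)$ has a unique solution $\hat z(\theta)$. Using $\|N(z)\|\le2\mu+\|z\|$, we obtain
$$\|\hat z(\theta)\|\le14\mu,\qquad\|\hat z(\theta)-\hat z(\theta')\|\le256\,\mu\,|\theta-\theta'|. \tag{4}$$

**Lemma 4.1** For all $a,b\in\mathcal X$, the associated curve satisfies
$$\int_{-\vartheta/2}^{\vartheta/2}\gamma(\hat z(\theta))\,\mathrm d\theta\le\Phi(a,b)+4\max\{\langle a,b\rangle,0\}.$$

*Proof* The operators
$$\Lambda_\theta:=(I+M_\theta)(I-M_\theta)^{-1}=\tan\big((\tfrac\pi4+\theta)I+\beta H\big)$$
are self-adjoint and coercive, and $\frac{\mathrm d}{\mathrm d\theta}\Lambda_\theta=I+\Lambda_\theta^2$. Put $X_\theta:=X(\hat z(\theta))$. The fixed point equation is equivalent to $\nabla G(X_\theta)=-\Lambda_\theta X_\theta$. Hence $X_\theta$ attains the minimum in
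$$m(\theta):=\min_{a'}\ 2G(a')+\langle\Lambda_\theta a',a'\rangle .$$
Comparing the minimizers for $\theta$ and $\theta'$ gives
$$\langle(\Lambda_{\theta'}-\Lambda_\theta)X_{\theta'},X_{\theta'}\rangle\le m(\theta')-m(\theta)\le\langle(\Lambda_{\theta'}-\Lambda_\theta)X_\theta,X_\theta\rangle .$$
By (4), $m$ is therefore continuously differentiable with
$$m'(\theta)=\|X_\theta\|^2+\|\Lambda_\theta X_\theta\|^2=\gamma(\hat z(\theta)).$$

Write $\Lambda_\pm:=\Lambda_{\pm\vartheta/2}$. We bound $m(\vartheta/2)$ from above by inserting $a'=a$. We bound $m(-\vartheta/2)$ from below by means of $G(a')\ge\langle b,a'\rangle-G^*(b)$. This yields
$$m(\tfrac\vartheta2)-m(-\tfrac\vartheta2)\le2G(a)+2G^*(b)+\langle\Lambda_+a,a\rangle+\langle\Lambda_-^{-1}b,b\rangle. \tag{5}$$

With $W:=\frac12(I+\kappa H)$, we have $b=Ww$ and $a=\pm(I-W)w$. On either eigenspace of $H$, the operator $W$ acts as a number $s\in[0,1]$, and $\beta H$ acts as $\beta':=\frac12(\arctan s-\arctan(1-s))$. Concavity gives
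$$\arctan s+\arctan(1-s)\le2\arctan\tfrac12=\tfrac\pi2-\vartheta .$$
Consequently,
$$\tfrac\pi4-\tfrac\vartheta2+\beta'\ge\arctan s,\qquad\tfrac\pi4-\tfrac\vartheta2-\beta'\ge\arctan(1-s).$$
On this eigenspace, we thus have $\Lambda_-\ge s$ and $\Lambda_+^{-1}\ge1-s$, and therefore $(1-s)^2\Lambda_++s^2\Lambda_-^{-1}\le1$. The last two terms in (5) hence add up to at most
$$\|w\|^2=\|a-b\|^2+4\max\{\langle a,b\rangle,0\}.$$
This proves the claim. □

**Theorem 4.1** Under Assumption 2.1, we have $\vartheta v\le v_0\le v$.

*Proof* Let $(a,b)$ solve (REL). The optimality conditions state that $(a,b-a)$ and $(a-b,b)$ lie on the graph of $\partial G$. Monotonicity gives $\langle a,b\rangle\le0$. Since $\gamma\ge v$ everywhere, Lemma 4.1 yields $\vartheta v\le v_0$. □

## 5 Computing approximate global solutions

### 5.1 The algorithm and its approximation ratio

The following method treats (REL) by alternating minimization and then follows the curve $\hat z$.

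**Algorithm 1** Approximate global solution of (IOC), given an even number $k\ge2$

- **S1** Set $b_0:=0$. For $i=1,\dots,k$, compute $a_i:=X(b_{i-1})$ and $b_i:=Y(a_i)$.
- **S2** Form the operators (3) for the pair $(a_k,b_k)$. Set $\theta_i:=-\vartheta/2+i\vartheta/k$ and $z_0:=0$. For $i=1,\dots,k$, compute $z_i:=M_{\theta_i}N(z_{i-1})$.
- **S3** Return a pair $(x_{z_i},u_{z_i})$ with the smallest value of $\gamma(z_i)$.

**Theorem 5.1** Under Assumption 2.1, Algorithm 1 solves at most $3k+1$ problems (CP($z$)). It returns a feasible point $(x,u)$ of (IOC) with
$$F(x,u)\le\Big(\frac1\vartheta+\frac Ck\Big)v_0\le\Big(\frac1\vartheta+\frac Ck\Big)v,$$
where $C$ is an absolute constant. Moreover, $\frac k{k+1}\Phi(a_k,b_k)$ is a lower bound for $v$.

*Proof* The analysis of **S1** follows a standard pattern, cf. [8]. Let $(\bar a,\bar b)$ solve (REL), and set
$$\Phi_i:=\Phi(a_i,b_i),\qquad d_i:=b_{i-1}-b_i,\qquad r_i:=(a_i-b_i)-(\bar a-\bar b).$$
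By construction,
$$b_{i-1}-a_i\in\partial G(a_i),\qquad b_i\in\partial G(a_i-b_i). \tag{6}$$
Hence $(2d_i,0)\in\partial\Phi(a_i,b_i)$. Keeping the remainder of the quadratic part of $\Phi$ in the subgradient inequality, we find
$$\Phi_i-v_0\le2\langle d_i,a_i-\bar a\rangle-\|r_i\|^2\le2\langle d_i,b_i-\bar b\rangle+\|d_i\|^2=\|b_{i-1}-\bar b\|^2-\|b_i-\bar b\|^2 .$$

The point $a_i$ minimizes $\Phi(\cdot,b_{i-1})$, and $b_i$ minimizes the strongly convex function $\Phi(a_i,\cdot)$. Thus, $\Phi_{i-1}-\Phi_i\ge\|d_i\|^2$ holds for $i\ge2$. Summing the previous estimate and using $\|\bar b\|^2\le v_0$ gives $\Phi_i\le(1+1/i)v_0$. This proves the last assertion.

By Lemma 3.1(b), $\|d_i\|$ is nonincreasing, so $\frac k2\|d_k\|^2\le\Phi_{k/2}-v_0\le2v_0/k$. Monotonicity applied to (6) shows
$$\langle a_k,b_k\rangle\le\langle d_k,b_k\rangle\le\|d_k\|\sqrt{\Phi_k}\le3v_0/k .$$
Therefore, the integral in Lemma 4.1 is at most $(1+13/k)v_0$.

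By (4), the errors $e_i:=\|z_i-\hat z(\theta_i)\|$ satisfy $e_0\le14\mu$ and $e_i\le\frac78(e_{i-1}+256\mu/k)$. Hence $\sum_ie_i\le C\mu$. All points involved lie in a ball of radius $C\mu$, on which $\gamma$ is $C\mu$-Lipschitz. Using (4) once more, we obtain
$$\frac1k\sum_{i=1}^k\gamma(z_i)\le\frac1\vartheta\int_{-\vartheta/2}^{\vartheta/2}\gamma(\hat z(\theta))\,\mathrm d\theta+\frac{C\mu^2}k .$$
It remains to note that $\mu^2\le v\le v_0/\vartheta$. □

**Remark 5.1** For $k\ge16$, the estimate of the errors $e_i$ persists if each $M_{\theta_i}$ is perturbed by at most $1/k$ in norm. Consider finite-dimensional instances of Example 2.1 with a polyhedron $U_{\rm ad}$ and rational data, including $\sqrt\alpha$. For fixed $k$, Algorithm 1 then runs in polynomial time, because convex quadratic programs are solvable in polynomial time [19].

### 5.2 On the optimality of the ratio

We use the hardness of label cover [4,28] in its regular form, cf. [14]. An instance consists of a bipartite graph with vertex classes $V$ and $V'$, in which all vertices of $V'$ have the same degree, and of a map $\pi_{pq}\colon\Sigma\to\Sigma$ for each edge $(p,q)$. A labeling $l\colon V\cup V'\to\Sigma$ satisfies the edge $(p,q)$ if $\pi_{pq}(l_p)=l_q$. For each $\varepsilon>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish the following cases:

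- (Y) Some labeling satisfies all edges.
- (N) No labeling satisfies more than the fraction $\varepsilon$ of the edges.

**Theorem 5.2** Fix $1\le\varrho<1/\vartheta$. Consider Example 2.1 with $\mathcal X=\mathbb R^n$, $U_{\rm ad}=[0,1]^m$, $\sigma=1$, and rational input $R,y_o,x_0,\sqrt\alpha$. Then it is NP-hard to compute a $\varrho$-optimal point.

*Proof* Fix a small $\eta>0$.

*Step 1: A function of one variable.* Let $g_0(s):=\sqrt{1-s^2}$ on $[-1,0]$, extended by $0$ to the left and by $1$ to the right. For $t=1/\sqrt5$, we have
$$\int_{-\infty}^{-t}\max\{g_0(s)-t,0\}\,\mathrm ds=\int_t^{2t}\big(\sqrt{1-s^2}-t\big)\,\mathrm ds=\tfrac\vartheta2-t^2. \tag{7}$$
Choose a convex, piecewise affine function $g$ with finitely many rational pieces such that $g'\ge g_0$ and $g'$ is uniformly close to $g_0$. Replace $t$ by a nearby rational number. The graph of $\partial g$ avoids the open unit disc. Moreover, $g(-t)+g^*(t)+t^2$ equals the first integral in (7) with $g'$ in place of $g_0$. For sufficiently fine approximations, there are thus rational numbers $\tau,\delta\in(0,1)$ with
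$$\tau^2=g(-t)+g^*(t)+t^2+\delta,\qquad2t^2+2\tau^2\le\vartheta+\eta. \tag{8}$$

*Step 2: Encoding label cover.* Take an instance with $\varepsilon=\delta^2$. Passing to disjoint copies, we may assume that $|V'|$ is a square. Given probability vectors $\lambda_p$ on $\Sigma$ for $p\in V$, let $\nu_q$ be the distribution of $\pi_{pq}(l)$, where $p$ is a uniformly chosen neighbor of $q$ and $l$ has distribution $\lambda_p$. Let $K$ be the polytope of all resulting vectors $|V'|^{-1/2}(\nu_q)_{q\in V'}$.

The squared norm of such a vector is at most the mean of $\max_l\nu_q(l)$ over $q$. This mean is the expected fraction of satisfied edges if each $p$ is labeled according to $\lambda_p$ and each $q$ by a maximizer of $\nu_q$. Hence $K$ lies in the unit ball, and in case (N) it lies in the ball of radius $\delta$. In case (Y), it contains a unit vector $\bar k$ that stems from a labeling. Define
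$$G_1(s,a'):=\max\Big\{g(s),\ ts-g^*(t)-\delta+\tau\max_{k\in K}\langle k,a'\rangle\Big\}.$$
Let $v_1$ and $D_1$ be the quantities in (1) and (2) for $G_1$.

In case (Y), the two entries of the maximum coincide at $(-t,\tau\bar k)$ by (8). Thus, $(t,\tau\bar k)\in\partial G_1(-t,\tau\bar k)$, and this pair has squared norm at most $\vartheta+\eta$. In case (N), the second entry is smaller than $g(s)$ whenever $\|a'\|\le1$. At such points, $\partial G_1=\partial g\times\{0\}$. Hence $v_1\ge1$.

*Step 3: Passing to box constraints.* We introduce nonnegative weights with sum one for the affine pieces of $g$ and for the second entry of the maximum, and we multiply the vectors $\lambda_p$ by the latter weight. This gives a representation of polynomial size,
$$G_1(a_1)=\max\{\langle a_1,B_1u\rangle-\langle c,u\rangle\mid u\in[0,1]^m,\ B_2u=e\}. \tag{9}$$
For a large integer $T$, we define
$$Ru:=\big(B_1u,\ TB_2u,\ T^{-1}\langle c,u\rangle\big),\quad y_o:=(0,Te,0),\quad\sqrt\alpha:=T^{-3},\quad\sqrt\alpha x_0:=(0,0,-T).$$
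For $a=(a_1,a_2,a_3)$, we then have
$$\sqrt\alpha f(x,u)=\sqrt\alpha j(u)+(1-a_3/T)\langle c,u\rangle-\langle a_1,B_1u\rangle-T\langle a_2,B_2u\rangle. \tag{10}$$
Below, $\Theta$ denotes bounds of polynomial encoding length that do not depend on $T$. On the box, $0\le\sqrt\alpha j\le\Theta/T$.

In case (Y), let $a_1:=(-t,\tau\bar k)$, and let $u$ solve (9) with $B_1u=(t,\tau\bar k)$. The equality constraint in (9) has a multiplier $\xi$ with $\|\xi\|\le\Theta$, see [29, Chap. 10]. For $a:=(a_1,\xi/T,0)$, the point $u$ minimizes the linear part of (10) over the box. Thus, (2) gives $D(a,Ru-y_o)\le\Theta/T$, and Lemma 3.1(d) yields
$$\sqrt v\le\sqrt{\vartheta+\eta}+\Theta/\sqrt T .$$

In case (N), let $(x,u)$ be feasible with $F(x,u)\le1$. Then $\|a\|\le1$ and $\|B_2u-e\|\le1/T$. Consider the two sections of the box on which $B_2$ equals $e$ and $B_2u$, respectively. By Hoffman's bound, their Hausdorff distance is at most $\Theta/T$, see [29, Chap. 10]. By (10), $u$ maximizes the objective of (9) over the second section up to an error $\Theta/T$. Hence there is a feasible, $\Theta/T$-suboptimal point $\tilde u$ of (9) with $\|\tilde u-u\|\le\Theta/T$. Since $G_1^*(B_1\tilde u)\le\langle c,\tilde u\rangle$, we get $D_1(a_1,B_1\tilde u)\le\Theta/T$. Lemma 3.1(d) for $G_1$ shows
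$$1\le\sqrt{v_1}\le\sqrt{F(x,u)}+\Theta/\sqrt T .$$

A number $T$ of polynomial encoding length therefore ensures $\sqrt v\le\sqrt{\vartheta+\eta}+\eta$ in case (Y) and $\sqrt v\ge1-\eta$ in case (N). Since $\varrho\vartheta<1$, the objective value of a $\varrho$-optimal point distinguishes the two cases if $\eta$ is small. □

## 6 Elliptic problems

We now turn to Example 2.2, where we set $h:=\alpha^{1/4}$, and to the Poisson case of Example 2.1, where we set $h:=(\sigma\sqrt\alpha)^{1/4}$. We fix $\eta\in(0,\frac12]$ and assume $\mu>0$, since otherwise $z=0$ yields a global minimizer.

### 6.1 Smoothing and localization

**Lemma 6.1** For $z,z'\in L^2(\Omega)$, the difference $w:=Y(z)-Y(z')$ lies in $H_0^1(\Omega)$ and satisfies
$$h^2\|\nabla w\|^2\le\langle w,z-z'\rangle. \tag{11}$$
In Example 2.2 and in the case of state constraints, there is a length $\ell\in[h,Ch]$ such that every cube $B$ satisfies
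$$\|w\|_B\le4\,\big\|e^{-\operatorname{dist}(\cdot,B)/\ell}(z-z')\big\|. \tag{12}$$

*Proof* Let $\mathfrak a$ be the form $h^2\langle\nabla\cdot,\nabla\cdot\rangle$ in Example 2.2 and $h^4\langle\Delta\cdot,\Delta\cdot\rangle$ in the Poisson case. We test the variational inequalities of (CP($z$)) and (CP($z'$)) with the states $Ru_z-\chi w$ and $Ru_{z'}+\chi w$. Adding them and using convexity, we obtain
$$\mathfrak a(w,\chi w)+\langle w,\chi w\rangle\le\langle z-z',\chi w\rangle. \tag{13}$$
The choice $\chi=1$ is always admissible. It gives (11), where we use $\|\nabla w\|^2\le\|\Delta w\|\|w\|$ in the Poisson case.

In the two cases of the second assertion, every smooth $\chi$ with $0\le\chi\le1$ on $\Omega$ is admissible, because $\phi$ and the state constraints act pointwise. By homogeneity, (13) then holds for $\chi=e^{2\rho}$ with $\rho\in C^\infty(\mathbb R^d)$. Let $\rho$ be the mollification of $-\operatorname{dist}(\cdot,B)/\ell$ at radius $h$. For a suitable $\ell\in[3h,Ch]$ and $k:=1/(3h)$, we have
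$$|\nabla\rho|\le k,\qquad|\Delta\rho|\le k^2,\qquad|\rho+\operatorname{dist}(\cdot,B)/\ell|\le\tfrac13 .$$
With $\tilde w:=e^\rho w$, we compute
$$\langle\nabla w,\nabla(\chi w)\rangle=\|\nabla\tilde w\|^2-\|\tilde w\nabla\rho\|^2\ge-k^2\|\tilde w\|^2$$
and, in the Poisson case,
$$\begin{aligned}\langle\Delta w,\Delta(\chi w)\rangle&=\big\|\Delta\tilde w+|\nabla\rho|^2\tilde w\big\|^2-\|2\nabla\rho\cdot\nabla\tilde w+\tilde w\Delta\rho\|^2\\&\ge\tfrac12\|\Delta\tilde w\|^2-8k^2\|\Delta\tilde w\|\|\tilde w\|-3k^4\|\tilde w\|^2\ge-35k^4\|\tilde w\|^2 .\end{aligned}$$
In both cases, $\mathfrak a(w,\chi w)\ge-\frac12\|\tilde w\|^2$. Now (13) gives $\|\tilde w\|\le2\|e^\rho(z-z')\|$, and (12) follows from $2e^{2/3}<4$. □

For $0<s\le\eta h$, let $E$ be the orthogonal projection in $L^2(\Omega)$ onto the step functions of the grid $s\mathbb Z^d$. We set $z^0:=(I-E)Y(0)$.

**Lemma 6.2** There is a step function $\zeta^*=E\zeta^*$ with
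$$\|\zeta^*\|\le4\mu,\qquad\sqrt{\gamma(z^0+\zeta^*)}\le\sqrt v+C\eta\mu. \tag{14}$$

*Proof* Pick $z$ with $\sqrt{\gamma(z)}\le\sqrt v+\eta\mu$, so that $\|z\|\le4\mu$. Set $\zeta^*:=Ez$, $z':=z^0+\zeta^*$, and $w:=Y(z')-Y(z)$. Then $E(z'-z)=0$ and $\|z'-z\|\le5\mu$. Poincaré's inequality on the cells and (11) give
$$\langle w,z'-z\rangle=\langle w-Ew,z'-z\rangle\le5\mu s\|\nabla w\|\le5\eta\mu\langle w,z'-z\rangle^{1/2}.$$
Hence $\|w\|\le5\eta\mu$ by Lemma 3.1(b). The same two inequalities give $\|(I-E)(Y(z)-Y(0))\|\le4\eta\mu$. The claim follows from $Y(z')=Y(z)+w$ and
$$X(z')=EX(z)-(I-E)(Y(z)-Y(0))-w. \qquad\square$$

### 6.2 Obstacles and state constraints

By (12), one convex problem can test a candidate on all blocks of a partition simultaneously. Let $s:=\eta h$, and let $g$ be the smallest multiple of $s$ with $g\ge\ell\log(1/\eta)$. Set
$$m:=\lceil\eta^{-2}\rceil,\qquad L:=2gm,\qquad J:=\big\lceil(3/\eta)^{(L/s)^d}\big\rceil .$$

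**Algorithm 2** Approximation scheme for (IOC)

- **S1** Compute $z^0$ and $N(z^0)$. Carry out **S2** and **S3** for $k=0,\dots,m-1$, and return the best feasible point found.
- **S2** For each cube $B$ of the grid $L\mathbb Z^d+2gk(1,\dots,1)$, let its core $B^\circ$ be the concentric cube of side $L-2g$. Let $V_B$ be the space of step functions supported in $B^\circ\cap\Omega$, and set $r_B:=\|N(z^0)\|_B$. Choose an $\eta r_B$-net $\zeta_B^1,\dots,\zeta_B^J$ of the ball of radius $r_B$ in $V_B$, allowing repetitions.
- **S3** For $i=1,\dots,J$, compute $N_i:=N(z^0+\sum_B\zeta_B^i)$. For each $B$, let $i(B)$ minimize $\|\zeta_B^i\|^2+\|N_i\|_B^2$. Solve (CP($z^0+\hat\zeta$)) for $\hat\zeta:=\sum_B\zeta_B^{i(B)}$.

The nets exist because $\dim V_B\le(L/s)^d$.

**Theorem 6.1** Consider Example 2.2, or the Poisson case of Example 2.1 with state constraints. Algorithm 2 returns a $(1+C\eta)$-optimal point after solving at most
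$$\exp\big(C\eta^{-3d}\log^{d+1}(1/\eta)\big)$$
problems (CP($z$)). The constant $C$ depends only on $d$. In particular, it is independent of $\Omega$, $\alpha$, $\sigma$, $y_o$, $x_0$, the bounds, and $\phi$.

*Proof* The algorithm solves $2+m(J+1)$ problems, and $L/s\le C\eta^{-3}\log(1/\eta)$. This gives the count.

Almost every point lies outside the cores for at most $d$ of the $m$ shifts. For some shift, the part of $\zeta^*$ outside the cores thus has norm at most $C\eta\mu$. We fix this shift and delete that part, which preserves (14) by Lemma 3.1(b). Now $\zeta^*=\sum_B\zeta_B^*$ with $\zeta_B^*\in V_B$.

For $\zeta=\sum_B\zeta_B$ with $\zeta_B\in V_B$, define
$$c_B(\zeta):=\big(\|\zeta_B\|^2+\|N(z^0+\zeta)\|_B^2\big)^{1/2}.$$
Since $z^0$ is orthogonal to $\zeta$, we have
$$2\gamma(z^0+\zeta)=\|z^0\|^2+\sum_Bc_B(\zeta)^2. \tag{15}$$
Put $\bar r_B:=\max\{r_B,\|\zeta^*_B\|\}$, so that $\sum_B\bar r_B^2\le C\mu^2$. Suppose that $\|\zeta_{B'}\|\le\bar r_{B'}$ for all $B'$. As $N=2Y-I$ and $\zeta=\zeta_B$ on $B$, estimate (12) gives
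$$|c_B(\zeta)-c_B(\zeta_B)|\le\varepsilon_B:=8\Big(\sum_{B'\ne B}e^{-2\operatorname{dist}((B')^\circ,B)/\ell}\,\bar r_{B'}^2\Big)^{1/2}. \tag{16}$$
If $B'$ belongs to the $n$-th layer of cubes around $B$, the distance in (16) is at least $g+(n-1)L$. Hence $\sum_B\varepsilon_B^2\le C\eta^2\mu^2$.

On $V_B$, the function $c_B$ is $\sqrt2$-Lipschitz and satisfies $c_B(\zeta_B)\ge\|\zeta_B\|$ as well as $c_B(0)=r_B$. Therefore, some net point is within $2\eta r_B$ of its infimum over $V_B$. Using (16) and the choice of $i(B)$, we obtain
$$c_B(\hat\zeta)\le\min_ic_B(\zeta_B^i)+3\varepsilon_B\le c_B(\zeta_B^*)+2\eta r_B+3\varepsilon_B\le c_B(\zeta^*)+2\eta r_B+4\varepsilon_B .$$
Now (14), (15), and Minkowski's inequality give $\gamma(z^0+\hat\zeta)^{1/2}\le\sqrt v+C\eta\mu\le(1+C\eta)\sqrt v$. □

### 6.3 Control constraints

With control constraints, the difference of two states is harmonic wherever both controls sit at the same bound, and (12) is not available. We restore the decay by a feedback on local averages of the adjoint state. This device is familiar from data assimilation [5], and related decay estimates appear in [20].

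**Theorem 6.2** Consider the Poisson case of Example 2.1 with control constraints, $\Omega\subset(0,1)^d$, and $\alpha,\sigma\le1$. A $(1+C\eta)$-optimal point can be computed by solving at most
$$\exp\Big(C\eta^{-2d}\log^{3d+2}\frac1{\eta\sigma\alpha}\Big)$$
strongly convex optimal control problems. The constant $C$ depends only on $d$.

*Proof* *Step 1: A graded mesh.* Let $L:=\lceil\log_2(1/(\eta h))\rceil$, let $\kappa$ be the largest power of two not exceeding $\eta^2/L$, and set $\delta:=\kappa2^{-L}$. We apply Lemma 6.2 with $s=\delta$. For a shift $\omega_0\in\delta\mathbb Z^d\cap[0,1)^d$, let $\Gamma_l$ be the union of the hyperplanes of the grid $2^{-l}\mathbb Z^d-\omega_0$. Define the 1-Lipschitz function
$$r(\omega):=\delta+\max_{0\le l\le L}\max\{\kappa2^{-l}-\operatorname{dist}(\omega,\Gamma_l),0\}.$$
Up to a null set, $\{r>\delta\}$ is a union of cells of the grid $\delta\mathbb Z^d$. A given cell belongs to it for at most the fraction $2d\kappa(L+1)\le4d\eta^2$ of the shifts. For some shift, we may therefore set $\zeta^*=0$ on $\{r>\delta\}$ and keep (14). The method tries all shifts, and we analyze this one.

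Let $K:=\lceil C_0\log(1/\delta)\rceil$, where $C_0=C_0(d)$ is large and will be fixed in Step 3. We partition $[0,2)^d-\omega_0$ into the maximal dyadic subcubes $T$ whose side $t_T$ is at most $\inf_Tr/K$. By maximality,
$$Kt_T\le r\le4Kt_T\quad\text{on }T. \tag{17}$$
Let $\mathcal V\subset L^2(\Omega)$ be the space of step functions on this mesh, let $E'$ be the orthogonal projection onto $\mathcal V$, and let $t:=t_T$ on $T$. Then $\zeta^*\in\mathcal V$. From now on, $\Theta$ denotes numbers bounded by $(K/\delta)^C$, with $C$ independent of $C_0$.

*Step 2: Auxiliary convex problems.* Put $y_1:=y_o+\sqrt\alpha x_0+z^0$ and $\lambda:=1+\sqrt\alpha\le2$. Let $p^0:=R(y_1-\lambda Ru_{z^0})$ be the adjoint state of (CP($z^0$)). For $\zeta,\xi\in\mathcal V$, we minimize
$$\tfrac{\sqrt\alpha}2\|y\|^2+\tfrac{h^4}2\|u\|^2+\tfrac12\|y-y_1-\zeta\|^2+\tfrac12\|t^2q\|^2+\langle p^0+\xi,q\rangle$$
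over $u\in U_{\rm ad}$ and $q\in\mathcal V$, where $y=R(u+q)$. With the pointwise projection $\Pi$ onto $[u_a,u_b]$, the unique solution is characterized by
$$-\Delta y=u+q,\quad-\Delta p=y_1+\zeta-\lambda y,\quad u=\Pi(h^{-4}p),\quad q=t^{-4}\big(E'(p-p^0)-\xi\big) \tag{18}$$
with $y,p\in H_0^1(\Omega)$. Define
$$c_T(\zeta,\xi):=\big(\|y-y_o\|_T^2+\|z^0+\zeta-y+y_o\|_T^2+\eta^{-2}\|q\|_T^2\big)^{1/2},\qquad c:=\Big(\sum_Tc_T^2\Big)^{1/2}.$$

By (18), $u$ solves (CP($z'$)) for $z':=z^0+\zeta-\lambda Rq$. Since $\|R\|\le1$, it follows that $\sqrt{\gamma(z')}\le(1+2\eta)\,c(\zeta,\xi)$. Conversely, let $p^*$ be the adjoint state of (CP($z^0+\zeta^*$)), and set $\xi^*:=E'(p^*-p^0)$. Then $\|\xi^*\|\le C\mu$, system (18) holds with $q=0$, and $c(\zeta^*,\xi^*)^2=\gamma(z^0+\zeta^*)$. It thus suffices to find a pair with $c(\zeta,\xi)\le c(\zeta^*,\xi^*)+C\eta\mu$.

We denote the differences of two solutions of (18), and of their data, by the same letters. They satisfy
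$$-\Delta y=u+q,\quad-\Delta p=\zeta-\lambda y,\quad up\ge0,\quad q=t^{-4}(E'p-\xi). \tag{19}$$
Testing the first equation with $p$ gives $\|y\|^2+\|t^{-2}E'p\|^2\le\|\zeta\|^2+\|t^{-2}\xi\|^2$. Hence $y$, $p$, $\nabla p$, $q$, and $c$ depend $\Theta$-Lipschitz continuously on $(\zeta,\xi)$. We expand $\zeta$ and $\xi$ in the normalized indicator functions of the cells. At the price of an error $\eta\mu$, each coefficient may then be restricted to a grid of at most $\Theta$ points in $[-C\mu,C\mu]$.

*Step 3: Localization.* Let $\omega_T$ be the center of $T$, and set $r_T:=r(\omega_T)$ and $t_0:=r_T/K$. Let $U_T$ be the union of the cells that meet the ball of radius $r_T/2$ around $\omega_T$. By (17), their sides lie in $[t_0/8,3t_0/2]$. Hence $U_T$ consists of at most $CK^d$ cells and lies in the ball of radius $3r_T/4$ around $\omega_T$.

We compare a grid point $(\zeta,\xi)$ with its restriction to $U_T$. In (19), the data then vanish on $U_T$ and have norm at most $\Theta\mu$. Fix a smooth function $\rho\ge0$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. For a small $\varepsilon=\varepsilon(d)>0$, put
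$$\chi(\omega):=\exp\big(\varepsilon K\rho((\omega-\omega_T)/r_T)\big).$$
Then $\chi=e^{\varepsilon K}$ on $T$, $\chi=1$ on $\Omega\setminus U_T$, and $t_0|\nabla\chi|+t_0^2|\Delta\chi|\le C\varepsilon\chi$. In particular, $\chi$ varies at most by a factor $1+C\varepsilon$ on each cell. Write $\|w\|_\chi^2:=\int_{U_T\cap\Omega}\chi|w|^2$ and
$$A:=\|y\|_\chi+t_0^{-2}\|E'p\|_\chi,\qquad B:=t_0^{-1}\|\nabla p\|_\chi .$$

Poincaré's inequality on the cells gives $t_0^{-2}\|p\|_\chi\le C(A+B)$. Freezing $\chi$ on each cell, we also find
$$\int_{U_T\cap\Omega}\chi\,t^{-4}p\,E'p\ge C^{-1}t_0^{-4}\|E'p\|_\chi^2-C\varepsilon(A+B)^2 .$$
Now test both equations in (19) with $\chi p$. In the first one, we move the Laplacian onto $\chi p$ and use $up\ge0$. All remaining integrals over $\Omega\setminus U_T$ are bounded by $\Theta\mu^2$ due to Step 2. We obtain
$$A^2\le C\varepsilon(A+B)^2+\Theta\mu^2,\qquad B^2\le C(A+\varepsilon B)(A+B)+\Theta\mu^2 .$$
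For small $\varepsilon$, the second inequality gives $B^2\le CA^2+\Theta\mu^2$, and the first then gives $A^2\le\Theta\mu^2$.

Consequently, restricting the data to $U_T$ changes $c_T$ by at most $\Theta e^{-\varepsilon K/2}\mu$. We fix $C_0$ so large that these errors add up to at most $\eta\mu$. It remains to minimize over the grid a sum whose term with index $T$ depends only on the coefficients in $U_T$. Each evaluation of a term requires one convex problem.

*Step 4: Recursive minimization.* Assign $T$ to the smallest dyadic cube $Q\supset U_T$ of side $H\ge2^{-L}$. If $H=2^{-L}$, then $r_T\ge\delta=\kappa H$. Otherwise, the ball of radius $3r_T/4$ around $\omega_T$ meets a mid-hyperplane of $Q$, on which $r\ge\kappa H/2$. In both cases, $r_T\ge2\kappa H/7$, and so $t_T\ge\kappa H/(14K)$. The terms assigned to $Q$ therefore involve at most $n:=C(K^2/\kappa)^d$ coefficients.

Terms assigned to disjoint cubes share no coefficients. Starting from the root cube, we enumerate the values of those coefficients of its terms which are not yet fixed. For each choice, we treat its $2^d$ children independently in the same way. This yields an exact minimizer. The recursion has depth $L+2$, so it uses at most $\Theta^{CnL}$ evaluations. Finally, $K\le CL$, $\log\Theta\le CL$, and $1/\kappa\le2L/\eta^2$. Including the $\delta^{-d}$ shifts, at most $\exp(C\eta^{-2d}L^{3d+2})$ convex problems are solved. □

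## 7 Conclusions

For Tikhonov-regularized problems of the form (IOC), the value function approach extends to infinite-dimensional parameters. A fixed number of convex problems comes arbitrarily close to the ratio $1/\arctan(3/4)$, and no polynomial-time method can do better on the whole class unless P = NP. For the elliptic model problems, every ratio above one can be reached.

The bounds in Sect. 6 grow very fast as $\eta$ decreases, and we do not claim that these schemes are practical. Our results count exactly solved convex problems and contain no discretization analysis. They do not cover constraints on the parameter or observations other than $Ru$. It is also open whether the quasi-polynomial dependence on $\alpha$ and $\sigma$ in Theorem 6.2 can be made polynomial or removed.

## References

1. Agmon, S.: Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations. Princeton University Press (1982)
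2. Ahmad Ali, A., Deckelnick, K., Hinze, M.: Global minima for optimal control of the obstacle problem. arXiv:1810.08556 (2018)
3. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM **45**, 753–782 (1998)
4. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
5. Azouani, A., Olson, E., Titi, E.S.: Continuous data assimilation using general interpolant observables. J. Nonlinear Sci. **24**, 277–304 (2014)
6. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**, 153–180 (1994)
7. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
8. Beck, A.: On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. SIAM J. Optim. **25**, 185–209 (2015)
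9. Blondel, M., Martins, A.F.T., Niculae, V.: Learning with Fenchel–Young losses. J. Mach. Learn. Res. **21**(35), 1–69 (2020)
10. Brieden, A.: Geometric optimization problems likely not contained in APX. Discrete Comput. Geom. **28**, 201–209 (2002)
11. Carlier, G.: Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J. Optim. **33**, 1463–1472 (2023)
12. Dempe, S., Harder, F., Mehlitz, P., Wachsmuth, G.: Solving inverse optimal control problems via value functions to global optimality. J. Glob. Optim. **74**, 297–325 (2019)
13. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proceedings of STOC 2014, pp. 624–633
14. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**, 634–652 (1998)
15. Friedemann, M., Harder, F., Wachsmuth, G.: Finding global solutions of some inverse optimal control problems using penalization and semismooth Newton methods. J. Glob. Optim. **86**, 1025–1061 (2023)
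16. Harder, F., Wachsmuth, G.: M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693 (2021)
17. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM **32**, 130–136 (1985)
18. Houska, B., Chachuat, B.: Global optimization in Hilbert space. Math. Program. **173**, 221–249 (2019)
19. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
20. Målqvist, A., Peterseim, D.: Localization of elliptic multiscale problems. Math. Comp. **83**, 2583–2603 (2014)
21. Manurangsi, P., Reichman, D.: The computational complexity of training ReLU(s). arXiv:1810.04207 (2018)
22. Mefo Kue, F., Mehlitz, P., Raasch, T.: A penalty-type method for relaxed inverse optimal control problems. arXiv:2608.12769 (2026)
23. Mehlitz, P., Wachsmuth, G.: Bilevel optimal control: existence results and stationarity conditions. arXiv:1906.08026 (2019)
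24. Mignot, F., Puel, J.P.: Optimal control in some variational inequalities. SIAM J. Control Optim. **22**, 466–476 (1984)
25. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
26. Pearson, J.W., Wathen, A.J.: A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. Numer. Linear Algebra Appl. **19**, 816–829 (2012)
27. Pokotylo, M., Manns, P.: McCormick relaxations for PDE-constrained optimization on multi-dimensional domains. arXiv:2609.08614 (2026)
28. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
29. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
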